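# A direct proof that conjunctions of modulo functions are learnable with equivalence queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bertoni, Cesa-Bianchi and Fiorino proved that, for a fixed prime $p$, conjunctions of modulo $p$ functions in $n$ variables can be learned in polynomial time with $n^{p-1}+1$ equivalence queries. We give a self-contained proof consisting of one update rule and one identity that the rule preserves. It needs no reduction, no auxiliary learner, no solver for linear systems and no dimension argument. Restarting the same algorithm handles adversarial noise.

*Keywords:* Equivalence queries; Modulo functions; Polynomials over finite fields

## 1. Introduction

Let $p$ be a prime and $Z_p$ the field of residues modulo $p$. Each $w\in Z_p^n$ determines a *modulo $p$ function* on $Z_p^n$,

$$
M_w(x)=\begin{cases}1&\text{if } w\cdot x\neq 0,\\ 0&\text{if } w\cdot x=0,\end{cases}
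$$

where $w\cdot x=w_1x_1+\dots+w_nx_n$ is computed in $Z_p$. We write $\mathcal C_p^n$ for the class of conjunctions $M_{w_1}\wedge\dots\wedge M_{w_k}$, with $k\ge1$ arbitrary.

Chen and Homer [6] learned disjunctions of modulo $p$ functions by means of a learner for linear systems. Conjunctions were settled by Bertoni, Cesa-Bianchi and Fiorino [3], with $n^{p-1}+1$ queries. In the same year Chen [5] obtained the bound $(n+1)^{p-1}+1$ for conjunctions of the more general counting functions. The proof in [3] sets up a notion of reduction between learning problems, uses Fermat's little theorem and a tensor power map to turn the target into a linear system, and then invokes the learner of [6] as a black box.

The usual alternative to such a black box is a dimension argument. In work on random linear disequations, Ivanyos [9, Section 4] considers the decreasing spaces of polynomials of degree at most $p-1$ that vanish on a growing sample, and computes the last one by solving a linear system. Dimension arguments also give mistake bounds for classes of zero sets [4,7].

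Here we work with an explicit list of polynomials. Each equation of the target is a linear combination of the list, and *its coefficients do not change when the list is updated*. This proves correctness. The query bound and the running time are read off the update rule, which turns one entry of the list into zero.

The ingredients are not new. Applying Fermat's theorem and expanding into monomials is the idea of [3]. The update is a classical elimination step, found in Purcell's method [11] and, in related forms, in [10] and [7, Lemma 3.7]. The resulting hypotheses are those of the closure algorithm (see [2,8]), which proposes the smallest hypothesis containing the positive examples. Our contribution is the short analysis, which never has to construct that closure separately or prove it minimal.

The model is that of Angluin [1], with the conventions of [3]. In each trial the learner proposes a hypothesis $H:Z_p^n\to\{0,1\}$. Unless $H$ equals the unknown target $T$, it receives a *counterexample*, that is, an arbitrary point $a$ with $H(a)\ne T(a)$. The number of queries is the largest number of counterexamples it can receive. Our hypotheses are of the same kind as in [3]: systems of equations $h(x)=c$, with $h$ homogeneous of degree $p-1$ and $c\in Z_p$.

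## 2. Main result

Let $N=\binom{n+p-2}{p-1}$ be the number of monomials of degree $p-1$ in $x_1,\dots,x_n$. Each is a product of $p-1$ variables, so $N\le n^{p-1}$. The following statement therefore contains Theorem 3 of [3].

**Theorem 1.** *For each fixed prime $p$, a deterministic algorithm learns $\mathcal C_p^n$ in time polynomial in $n$, using at most $N+1\le n^{p-1}+1$ equivalence queries.*

Only one outside fact is needed.

**Lemma 2** (Fermat's little theorem). *Every nonzero $z\in Z_p$ satisfies $z^{p-1}=1$.*

**Proof of Theorem 1.** The learner keeps polynomials $f_0,\dots,f_N$ over $Z_p$. Initially these are the constant $1$ and the $N$ monomials of degree $p-1$. Each trial has two steps.

1. Propose the hypothesis $H$ given by $f_0(x)=\dots=f_N(x)=0$.
2. On a counterexample $a$, take the first $s$ with $f_s(a)\neq0$, put $g=f_s/f_s(a)$, and replace every $f_j$ by $f_j-f_j(a)\,g$.

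Let $T=M_{w_1}\wedge\dots\wedge M_{w_k}$ be the target, and put $P_i(x)=1-(w_i\cdot x)^{p-1}$. By Lemma 2, $T(x)=1$ exactly when all the $P_i$ vanish at $x$. Expanding the power gives constants $c_{ij}$, unknown to the learner, such that initially

$$
P_i=\sum_{j=0}^N c_{ij}f_j,\qquad i=1,\dots,k. \tag{1}
$$

Suppose that (1) holds at the start of a trial. Then $H(x)=1$ implies $T(x)=1$, so a counterexample $a$ must have $H(a)=0$ and $T(a)=1$. The first equality shows that $s$ exists. The second gives $P_i(a)=0$, and hence

$$
\sum_{j=0}^N c_{ij}\bigl(f_j-f_j(a)\,g\bigr)=P_i-P_i(a)\,g=P_i .
$$

Thus (1) holds throughout, and Step 2 can always be carried out.

Step 2 turns the nonzero polynomial $f_s$ into zero and leaves zero polynomials unchanged. So there are at most $N+1$ counterexamples.

Each $f_j$ is stored as its $N+1$ coefficients on the initial monomials. Evaluating and updating the list takes $O(N^2)$ field operations, so the whole run takes $O(N^3)=O(n^{3(p-1)})$. $\square$

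For example, let $p=3$ and let the target be "$x\neq0$ and $y\neq0$". The counterexamples $(1,1)$ and $(1,2)$ produce

$$
(1,\ x^2,\ xy,\ y^2)\ \to\ (0,\ x^2-1,\ xy-1,\ y^2-1)\ \to\ (0,\ x^2-1,\ 0,\ y^2-1),
$$

and the last list defines the target.

**Remark.** The proof also covers the empty conjunction. When $k\ge1$ we have $P_1(0)=1$, so by (1) the list never becomes entirely zero. There are then at most $N$ counterexamples, and Theorem 1 holds even if the final, successful query is counted.

## 3. Learning with noise

In [3] the theorem is extended to adversarial noise by invoking a second algorithm, due to Auer and Cesa-Bianchi [2]. A bound of the same form as in [2] follows from Section 2 by the familiar device of restarting.

At *noise rate* $r$, the adversary may answer hypotheses $H_1,H_2,\dots$ with any points $a_1,a_2,\dots$, subject to one condition. For each $q$, some $T\in\mathcal C_p^n$ must satisfy $T(a_t)\ne H_t(a_t)$ in all but at most $rq$ of the first $q$ trials. We call the exceptional trials *noisy* for $T$. Every sequence allowed in [3, Section 3] meets this condition.

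**Corollary 3.** *Let $p$ be a fixed prime and $0\le r<1/(N+1)$. Then $\mathcal C_p^n$ can be learned at noise rate $r$ with at most*

$$
\frac{N}{1-r(N+1)}
$$

*equivalence queries and $O(N^2)$ field operations per trial.*

**Proof.** Run the algorithm of Section 2, returning to the initial list whenever Step 2 finds no index $s$ or makes the whole list zero. Consider the first $q$ answers, fix a target $T$ as above, and cut the trials into blocks after each restart.

A trial without a restart turns one more polynomial into zero and leaves at least one nonzero. Hence a block ending in a restart has at most $N+1$ trials, and the unfinished block has at most $N$.

By the proof of Theorem 1 and the Remark, a run without noise never restarts. So every finished block contains a noisy trial, and there are at most $rq$ finished blocks. Therefore $q\le(N+1)rq+N$, which is the stated bound. $\square$

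## References

[1] D. Angluin, Queries and concept learning, *Machine Learning* **2** (1988) 319–342.

[2] P. Auer and N. Cesa-Bianchi, On-line learning with malicious noise and the Closure Algorithm, in: *Proc. 5th Internat. Workshop on Algorithmic Learning Theory*, Lecture Notes in Artificial Intelligence **872** (Springer, 1994) 229–247.

[3] A. Bertoni, N. Cesa-Bianchi and G. Fiorino, Efficient learning with equivalence queries of conjunctions of modulo functions, *Inform. Process. Lett.* **56** (1995) 15–17.

[4] O. Bousquet, S. Hanneke, S. Moran, R. van Handel and A. Yehudayoff, A theory of universal learning, arXiv:2011.04483 (2020).

[5] Z. Chen, Disjunctions of negated counting functions are efficiently learnable with equivalence queries, in: *Computing and Combinatorics (COCOON 1995)*, Lecture Notes in Computer Science **959** (Springer, 1995).

[6] Z. Chen and S. Homer, On learning counting functions with queries, in: *Proc. 7th Ann. ACM Conf. on Computational Learning Theory* (ACM Press, 1994) 218–227.

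[7] V. Guingona, A. Kolesnikov, J. Nierwinski and R. Soucy, Littlestone and VC-dimension of families of zero sets, arXiv:2109.04805 (2021).

[8] D.P. Helmbold, R. Sloan and M.K. Warmuth, Learning integer lattices, *SIAM J. Comput.* **21** (1992) 240–266.

[9] G. Ivanyos, On solving systems of random linear disequations, arXiv:0704.2988 (2007).

[10] H.M. Möller and B. Buchberger, The construction of multivariate polynomials with preassigned zeros, in: *Computer Algebra (EUROCAM '82)*, Lecture Notes in Computer Science **144** (Springer, 1982) 24–31.

[11] E.W. Purcell, The vector method of solving simultaneous linear equations, *J. Math. and Phys.* **32** (1953) 180–183.
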